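# Average Case Optimality for Polynomial Problems: How Many Rounds of Adaption Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean square approximation of a Hilbert space valued polynomial of degree $d$ from arbitrary linear functionals of a finite dimensional input with an orthogonally invariant distribution. Let $k$ be the least positive integer with $k+k^2+\dots+k^\ell\ge d$. We prove that $n$ fully adaptive functionals can be replaced by $O_d(n^k)$ functionals evaluated in $\ell$ rounds, while the error grows by a factor depending only on $d$. For Gaussian measures the factor is $1+\varepsilon$ with $O_{d,\varepsilon}(n^k)$ functionals. The exponent $k$ is best possible for every $d$ and $\ell$.

## Contents

1. Introduction
2. Average Case Model: Information in Rounds
3. Adaptive Information: Multilinear Problems
4. How Much Can One Round Reduce the Degree?
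5. Orthogonally Invariant Measures
6. Rounds and Complexity
7. Examples

## 1. Introduction

Traub, Wasilkowski, and Woźniakowski [82, Theorem 5.1] proved that adaption does not help on the average for a linear problem. Their input is finite dimensional, its density depends only on a Hilbert norm, and the error is the mean square error in a Hilbert space. Their theorem says that a problem of degree one needs only one round of evaluations. We determine what takes its place for every degree and every number of rounds.

Earlier extensions concern linear problems. Wasilkowski and Woźniakowski [84] treated orthogonally invariant measures on Hilbert spaces, Wasilkowski [86] treated varying cardinality, and Li and Ylvisaker [89] gave a short proof for elliptically contoured measures. Krieg, Novak, and Ullrich [25, 26] bound the gain of adaption in the worst case and randomized settings. Among nonlinear problems, multilinear ones were studied by Jackowski [90], and Zahm et al. [18] construct nonadaptive information from gradients. Canonne and Gur [17] obtained a hierarchy of rounds in property testing. We know of no earlier determination of the tradeoff between rounds and cardinality for polynomial problems.

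Put
$$k(d,\ell)=\min\{k\in\mathbb N:\ k+k^2+\dots+k^\ell\ge d\}.\tag{1.1}$$
Let the solution operator be a square integrable polynomial of degree at most $d$, and allow all linear functionals. We obtain three results. No constant depends on the dimensions.

1. For every orthogonally invariant measure, $C_d\,n^{k(d,\ell)}$ functionals in $\ell$ rounds give an error at most $C_d$ times the minimal error of $n$ fully adaptive functionals.
2. For Gaussian measures, $C_{d,\varepsilon}\,n^{k(d,\ell)}$ functionals give the factor $1+\varepsilon$. The factor $1$ is unattainable in general.
3. The exponent is optimal for all $d$ and $\ell$. There are Gaussian problems that $O(n)$ adaptive functionals solve exactly, while $o(n^{k(d,\ell)})$ functionals in $\ell$ rounds leave asymptotically all of the initial error.

Thus, up to constants, *adaption beyond $d$ rounds does not help*, whereas $d-1$ rounds may require order $n^2$ functionals. For $d=1$ the classical theorem is more precise: its constants equal one, and it reuses the functionals of the given information. We count functionals only, and make no claim about the cost of finding them.

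**Example 1.1.** Let the input consist of $u_0\in\mathbb R^n$ and matrices $Z_1,\dots,Z_\ell$ of size $n\times n^\kappa$. We want $u_\ell$, where
$$u_j=Z_j\,u_{j-1}^{\otimes\kappa}.\tag{1.2}$$
This problem has degree $1+\kappa+\dots+\kappa^\ell$. Once $u_{j-1}$ is known, $u_j$ consists of $n$ linear functionals of the input. Hence $\ell+1$ rounds of $n$ functionals suffice. One round can be saved by reading all $n^{\kappa+1}$ entries of one matrix. Section 7 shows that this price is unavoidable, and our upper bound shows that these problems are the extreme ones. □

Section 2 fixes the model. Section 3 bounds what adaptive information can learn about a multilinear map. In Section 4 we deduce, for Gaussian inputs, that one round of $O(n^k)$ functionals lowers the degree from $d$ to $\lfloor(d-1)/k\rfloor$. Section 5 carries this over to all orthogonally invariant measures. The main theorem is proved in Section 6, and the lower bounds in Section 7.

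## 2. Average Case Model: Information in Rounds

Let $\mu$ be an orthogonally invariant probability measure on $\mathbb R^m$. Let $S:\mathbb R^m\to H$ be a polynomial of degree at most $d$ in $L^2(\mu;H)$, where $H$ is a real Hilbert space. The range of $S$ spans a finite dimensional space, so we take $H$ finite dimensional. We write $|\cdot|$ for Euclidean norms, $|\cdot|_{\rm op}$ for operator norms, and $\|\cdot\|$ for $L^2$ norms.

**Definition 2.1.** An *information operator in $\ell$ rounds* evaluates $\ell$ successive batches of linear functionals. The batch sizes are fixed, and their sum is the *cardinality*. The functionals of a batch are Borel functions of the answers to earlier batches. An *algorithm* is a map $A=\varphi\circ N$, where $N$ is an information operator and $\varphi$ is Borel.

The *minimal average radius* $r_\ell(n)$ is the infimum of $\|S-A\|$ over algorithms with at most $\ell$ rounds and cardinality at most $n$. Without a restriction on rounds we write $r^{\rm ad}(n)$. □

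The best algorithm using $N$ is $\mathbb E[S\mid N]$.

**Remark 2.1.** Traub, Wasilkowski, and Woźniakowski [82] integrate the squared error against $\rho^2(|Tf|)\,w(|Tf|)\,df$, with $T$ linear and one-to-one. Whenever this measure is finite and nonzero, normalization and the substitution $x=Tf$ give our model. □

By Gram–Schmidt, adaptive functionals may be taken orthonormal. A redundant functional is replaced by a new one whose answer is ignored. The next lemma is the standard fact behind the linear theory.

**Lemma 2.1.** Let $Y$ be a random $m\times p$ matrix whose law is invariant under left multiplication by orthogonal matrices. Let $a_1,\dots,a_n$ be orthonormal, with $a_i$ a Borel function of $a_1^TY,\dots,a_{i-1}^TY$. Let $\omega$ be the list of all $n$ answers. Then $Y=O(\omega)Y'$, where $Y'$ has the law of $Y$, the first $n$ rows of $Y'$ are $\omega$, and $O(\omega)$ is orthogonal with first columns $a_1,\dots,a_n$.

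*Proof.* Assume this for $i-1$ functionals. Let $R$ be the reflection exchanging $O^{-1}a_i$ and $e_i$, or the identity if they coincide. It fixes the first $i-1$ rows of $Y'$ and depends only on them. Hence $RY'$ has the law of $Y'$. Replace $(O,Y')$ by $(OR,RY')$. □

In particular, let $x$ be standard Gaussian and let $P$ project onto the span of the functionals used. Then
$$\text{given the information, }x\text{ is Gaussian with mean }Px\text{ and covariance }I-P.\tag{2.1}$$

We use two known results.

**(H)** (Nelson [73], Beckner [92].) Under the standard Gaussian measure, or the uniform measure on a sphere, an $H$-valued polynomial $p$ of degree at most $d$ satisfies $\|p\|_{L^4}\le C_d\|p\|$. For independent standard Gaussians $x,\xi$ and $0\le t\le1/2$, the $L^4$ norm of $x\mapsto\mathbb E_\xi f(tx+\sqrt{1-t^2}\,\xi)$ is at most $\|f\|$.

**(TV)** (Jiang and Ma [19].) Let $O$ be a Haar distributed orthogonal $m\times m$ matrix. The total variation distance between the upper left $n\times2$ block of $\sqrt m\,O$ and a standard Gaussian matrix tends to zero as $n/m\to0$.

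Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$, and $n\ge1$.

## 3. Adaptive Information: Multilinear Problems

Let $B\in H\otimes R_1\otimes\dots\otimes R_p$, where the *slots* $R_s$ are Euclidean spaces. We regard $B$ as a multilinear map of independent standard Gaussians $x_s\in R_s$, so that $\|B(x)\|=|B|$. Define the seminorm
$$\alpha_n(B)=\sup_N\|\mathbb E[B(x)\mid N]\|\le|B|.$$
Here $N$ ranges over adaptive information of cardinality $n$ in which each functional acts on a single $x_s$.

Write $B$ as a matrix $M$ whose rows are indexed by slot $s$, and put $\Gamma_s(B)=MM^T$. Define $\Gamma_{st}(B)$ in the same way, with rows indexed by the two slots $s,t$. Then $\Gamma_s=\operatorname{tr}_t\Gamma_{st}$, where $\operatorname{tr}_t$ is the partial trace. A contraction acting on slots other than $s$ can only decrease $\Gamma_s$.

Let $|B|_{s,K}$ be the maximum of $|PB|$ over orthogonal projections $P$ of rank at most $K$ acting on slot $s$. This is a norm, and its square is the sum of the $K$ largest eigenvalues of $\Gamma_s$.

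Part (a) of the next lemma expresses the monogamy of entanglement; compare the operator inequality of Lin, Kim, and Hsieh [23]. Part (b) is the fourth moment case of the noncommutative Khintchine inequality.

**Lemma 3.1.** Let $s,s',t$ denote distinct slots.

(a) Let $P$ and $Q$ be orthogonal projections on $R_s\otimes R_t$ and $R_{s'}\otimes R_t$, with $\operatorname{tr}_tP\le\tau I$ and $\operatorname{tr}_tQ\le\tau I$. Then $|PQ|_{\rm op}\le\tau$ on the full tensor product.

(b) Let $B(u)$ result from inserting a standard Gaussian $u$ in slot $t$. Then
$$\mathbb E|B(u)|_{s,K}^4\le K\big(|\Gamma_s|_{\rm op}+2|\Gamma_{st}|_{\rm op}\big)|B|^2.$$

*Proof.* (a) Use blocks with respect to a basis of $R_t$. Blocks of $P$ commute with blocks of $Q$, so
$$\langle\phi,PQ\psi\rangle=\sum_{a,b,c}\langle Q^{cb}\phi_a,P^{ab}\psi_c\rangle.$$
We have $\sum_{a,b}(P^{ab})^TP^{ab}=\operatorname{tr}_tP$, and likewise for $Q$. Cauchy–Schwarz bounds the sum by $\tau|\phi||\psi|$.

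(b) Let $M=\sum_au_aM_a$ be the matrix of $B(u)$ with rows indexed by slot $s$. Then $|B(u)|_{s,K}^4\le K\operatorname{tr}(MM^T)^2$. Wick's formula gives
$$\mathbb E\operatorname{tr}(MM^T)^2=\operatorname{tr}\Gamma_s^2+\sum_{a,b}|M_aM_b^T|^2+\sum_{a,b}\operatorname{tr}(M_aM_b^T)^2.$$
The matrices $M_aM_b^T$ are the blocks of $\Gamma_{st}$, so each sum is at most $\operatorname{tr}\Gamma_{st}^2$. Finally, $\Gamma_s$ and $\Gamma_{st}$ both have trace $|B|^2$. □

**Theorem 3.1.** For $p\ge1$ and $\varepsilon>0$ there is a constant $C_{p,\varepsilon}$ with the following property. If $\kappa_1,\dots,\kappa_p$ are nonnegative integers with $\sum_s\kappa_s\ge p$, then
$$\alpha_n(B)\le\varepsilon|B|+C_{p,\varepsilon}\max_{s:\,\kappa_s\ge1}|B|_{s,n^{\kappa_s}}.\tag{3.1}$$

*Proof.* Let $P_s$ project onto the span of the functionals applied to $x_s$. By (2.1), the conditional variance of $B(x)$ is at least
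$$\Big|\prod_s(I-P_s)B\Big|^2\ge|B|^2-\sum_s|P_sB|^2.$$
Therefore
$$\alpha_n(B)^2\le\sum_s|B|_{s,n}^2.\tag{3.2}$$
This settles $p=1$, and we proceed by induction.

Normalize $|B|=1$. Put $J=\{s:\kappa_s\ge1\}$ and $K_s=n^{\kappa_s}$, and let $\tau\le1$ be the maximum in (3.1). It suffices to show that $\alpha_n(B)\le\varepsilon$ whenever $\tau$ is below a threshold depending on $p$ and $\varepsilon$.

*Step 1: reduction to a slot of small dimension.* In each slot $s\in J$, project out the $K_s$ leading eigenvectors of $\Gamma_s$. This changes $B$ by at most $p\tau$. The new tensor, again called $B$, satisfies
$$|B|\le1,\qquad\Gamma_s(B)\le(\tau^2/K_s)I\quad(s\in J).\tag{3.3}$$

Let $L$ be a positive integer. Let $U_s$ project onto the $Ln$ leading eigenvectors of $\Gamma_s(B)$, or onto all of $R_s$ if its dimension is smaller. Write $B=B^0+\sum_{t=1}^pB^t$, where
$$B^0=\prod_s(I-U_s)B,\qquad B^t=U_t\prod_{s<t}(I-U_s)B.$$
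By (3.2), $\alpha_n(B^0)\le\sqrt{p/L}$. For $t\in J$, (3.3) gives $|B^t|\le\sqrt L\,\tau$.

It remains to treat $D=B^t$ for $t\notin J$. This tensor satisfies (3.3), and we may regard its slot $t$ as having dimension at most $Ln$. Revealing $x_t$ gives
$$\alpha_n(D)\le\big(\mathbb E\,\alpha_n(D(u))^2\big)^{1/2}.\tag{3.4}$$

*Step 2: inserting $u$ affects one slot at a time.* For $s\in J$ put
$$\nu_s(E)=\big(\mathbb E|E(u)|_{s,K_s}^2\big)^{1/2}\le|E|.$$
For a tensor $E$ satisfying (3.3), let $Q_s(E)$ be the spectral projection of $\Gamma_{st}(E)$ for the eigenvalues above $\tau/K_s$. Both $Q_s(E)E$ and $E-Q_s(E)E$ satisfy (3.3). For slot $s$ this holds because $Q_s(E)$ commutes with $\Gamma_{st}(E)$. For the other slots of $J$ it holds because $Q_s(E)$ does not act on them.

The inequality $Q_s(E)\le(K_s/\tau)\Gamma_{st}(E)$ and Lemma 3.1(b) give
$$\operatorname{tr}_tQ_s(E)\le\tau I,\qquad\nu_s\big(E-Q_s(E)E\big)\le(3\tau)^{1/4}.\tag{3.5}$$

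Put $D_s=Q_s(D)D$ for $s\in J$, and $D_0=D-\sum_{s\in J}D_s$. For distinct $s,s'\in J$, (3.5) and Lemma 3.1(a) yield
$$\nu_{s'}(D_s)\le|Q_{s'}(D_s)Q_s(D)D|+(3\tau)^{1/4}\le3\tau^{1/4}.$$
Consequently, for every $s'\in J$,
$$\nu_{s'}(D_0)\le\nu_{s'}(D-D_{s'})+\sum_{s\in J\setminus\{s'\}}\nu_{s'}(D_s)\le3p\tau^{1/4}.$$
In slot $s$ itself we have $\Gamma_s(D_s(u))\le|u|^2\Gamma_s(D_s)$. Hence
$$\mathbb E|D_s(u)|_{s,K_s/n}^2\le L\tau^2.$$

*Step 3: induction.* Apply the induction hypothesis, with parameter $\varepsilon'$, to $D_s(u)$ with $\kappa_s$ lowered by one. Apply it also to $D_0(u)$ with the exponents unchanged. Since $\kappa_t=0$, the exponents sum to at least $p-1$ in each case. Moreover $|D_0|+\sum_s|D_s|\le2p$. Thus (3.4) gives
$$\alpha_n(D)\le2p\varepsilon'+C'_{p,\varepsilon'}\big(\tau^{1/4}+\sqrt L\,\tau\big).$$
The original tensor therefore satisfies
$$\alpha_n(B)\le\sqrt{p/L}+2p^2\varepsilon'+C''_{p,\varepsilon'}\big(\tau^{1/4}+\sqrt L\,\tau\big).$$
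Choose $L$ and $\varepsilon'$ to make each of the first two terms at most $\varepsilon/3$. Then choose the threshold for $\tau$. □

## 4. How Much Can One Round Reduce the Degree?

In this section $\mu$ is standard Gaussian. Fix $1\le k\le d$ and put
$$d'=\lfloor(d-1)/k\rfloor.$$
For a subspace $W$, a polynomial $p$ has *degree at most $d'$ over $W$* if $y\mapsto p(u+y)$ has degree at most $d'$ on $W^\perp$ for every $u\in W$. This bounds the degree of the problem that remains after $P_Wx$ has been evaluated.

We assume approximation only in probability, as Section 5 requires. The variational step of the proof is a regularized form of tensor scaling; see Bürgisser et al. [18].

**Theorem 4.1.** There is $\delta_0=\delta_0(d)>0$ with the following property. Suppose that $t>0$ and that an adaptive algorithm $A$ of cardinality $n$ satisfies $\mathbb P(|S-A|>t)\le\delta_0$. Then there are a subspace $W$ and a polynomial $S_1$, of degree at most $d$ and of degree at most $d'$ over $W$, such that
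$$\dim W\le Cn^k,\qquad\|S-S_1\|\le Ct.$$

*Proof.* Put $j=d'+1$, so that $j\le d\le jk$. For symmetric matrices $0<M_s\le I$ and independent standard Gaussians $x,g_1,\dots,g_j$, define
$$F(x,g)=\nabla^jS(x)[M_1g_1,\dots,M_jg_j].$$

*Step 1: choice of the matrices.* Put $\lambda=t^2/n^k$, and choose the $M_s$ to minimize
$$\|F\|^2-\lambda\sum_s\log\det M_s^2.$$
The minimum exists because the second term tends to infinity at singular matrices.

With the other matrices fixed, $\|F\|^2=\operatorname{tr}(M_s^2\Theta_s)$ for some $\Theta_s\ge0$. The objective is strictly convex in $M_s^2$. By Hadamard's inequality, its minimizer is diagonal in an eigenbasis of $\Theta_s$. Its entries are $\min(1,\lambda/\theta_i)$, where the $\theta_i$ are the eigenvalues. Thus $M_s\Theta_sM_s\le\lambda I$, with equality on $W_s=\operatorname{range}(I-M_s)$. Taking traces gives
$$\dim W_s\le\|F\|^2/\lambda.\tag{4.1}$$
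We shall show that $\|F\|\le Ct$.

*Step 2: an algorithm for $F$.* The derivative $\nabla S(x)[h]$ is the derivative at zero of the trigonometric polynomial $\theta\mapsto S(x\cos\theta+h\sin\theta)$. It is therefore a fixed linear combination of $2d+1$ of its values. By iteration, $\nabla^jS(x)[h_1,\dots,h_j]$ is a fixed linear combination of at most $C$ values
$$S(b_0x+b_1h_1+\dots+b_jh_j),\qquad\sum_ib_i^2=1.$$
Substitute $h_s=M_sg_s\pm(I-M_s^2)^{1/2}g_s'$, with further independent standard Gaussians $g_s'$. Averaging over the signs gives $F$, and every argument of $S$ is standard Gaussian.

Replace $S$ by $A$, apply the union bound, and fix a suitable value of $g'$. We obtain an algorithm whose information $N$ consists of $Cn$ adaptive functionals of $(x,g)$. It is within $Ct$ of $F$ outside an event of probability $C\delta_0$.

Take two copies of $F$ that are conditionally independent given $N$. Their difference has squared norm $2\|F\|^2-2\|\mathbb E[F\mid N]\|^2$, and it is bounded by $Ct$ outside an event of probability $C\delta_0$. Cauchy–Schwarz and (H) give
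$$\|F\|^2-\|\mathbb E[F\mid N]\|^2\le Ct^2+C\sqrt{\delta_0}\,\|F\|^2.\tag{4.2}$$

*Step 3: the information explains little of $F$.* Expand $F=\sum_{q\le d-j}F_q$ in Hermite polynomials of $x$. Here $F_q=B_q({:}x^{\otimes q}{:},g_1,\dots,g_j)$, where $B_q$ is symmetric in its first $q$ slots and the colons denote the Wick product. For the slot of $g_s$, orthogonality gives
$$\|F\|^2=\sum_qq!\,|B_q|^2,\qquad\sum_qq!\,\Gamma_s(B_q)=M_s\Theta_sM_s\le\lambda I.$$
For $q\ge1$, write $x=(x_1+\dots+x_q)/\sqrt q$ with independent standard Gaussians. Then
$$F_q=q^{q/2}\,\mathbb E[B_q(x_1,\dots,x_q,g)\mid x,g].$$
Each functional of $N$ splits into at most $d$ functionals on single slots. Hence $\|\mathbb E[F_q\mid N]\|\le C\alpha_{Cn}(B_q)$. For $q=0$ the same bound follows by conditioning on $x$.

Apply Theorem 3.1 with exponent $k$ in the $j$ slots of $g$ and exponent zero elsewhere. This is allowed because $jk\ge d\ge q+j$. With $\varepsilon$ small in terms of $d$, we get
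$$\|\mathbb E[F\mid N]\|\le\tfrac12\|F\|+C\sqrt{\lambda n^k}=\tfrac12\|F\|+Ct.$$
Together with (4.2), this gives $\|F\|\le Ct$ if $\delta_0$ is small.

*Step 4: conclusion.* Put $W=\sum_sW_s$. By (4.1), $\dim W\le Cn^k$. Every $M_s$ is the identity on $W^\perp$. Let $S_{(i)}$ be the part of $S$ of Hermite degree $i$ in the $W^\perp$ variables. Then
$$\sum_{i\ge j}\frac{i!}{(i-j)!}\|S_{(i)}\|^2=\mathbb E\big|\nabla^jS(x)|_{(W^\perp)^j}\big|^2\le\|F\|^2\le Ct^2.$$
Take $S_1=\sum_{i<j}S_{(i)}$. □

## 5. Orthogonally Invariant Measures

We pass first to spheres and then to their mixtures. An accurate algorithm on a sphere is nearly a polynomial there. This property can be checked by a few runs of the algorithm, and a few runs cannot distinguish a high dimensional sphere from a Gaussian. The check adapts the self-correction and testing of polynomials; see Rubinfeld and Sudan [96].

For $0<h\le1/(2d)$, put $t_i=ih$ for $0\le i\le d$. Let $c_i$ be the Lagrange weights for extrapolation from these nodes to $1$. Define
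$$\mathcal K_hf(x,\xi)=\frac12\sum_{i=0}^d\sum_\pm c_i\,f\Big(t_ix\pm\sqrt{1-t_i^2}\,\xi\Big).$$
If $p$ is a polynomial of degree at most $d$, then $\sum_\pm p(tx\pm\sqrt{1-t^2}\,\xi)$ is a polynomial of degree at most $d$ in $t$. Therefore $\mathcal K_hp(x,\xi)=p(x)$ identically.

Under the Gaussian measure, $\mathbb E_\xi\mathcal K_h$ multiplies the Hermite component of degree $q$ by $\sum_ic_it_i^q$. Since $|c_i|\le Ch^{-d}$,
$$\Big|\sum_ic_it_i^q\Big|\le Ch\qquad(q>d).\tag{5.1}$$
Fix $h=h(d)$ so that this bound is at most $1/2$, and write $\mathcal K$ for that $\mathcal K_h$.

**Lemma 5.1.** Let $\delta>0$ be sufficiently small in terms of $d$, let $t>0$, and let $x,\xi$ be independent standard Gaussians. Suppose that a Borel map $f$ satisfies
$$\mathbb P\big(|f(x)-\mathcal Kf(x,\xi)|>t\big)\le\delta/4.$$
Then $\mathbb P(|f-p|>t/\sqrt\delta)\le\delta$ for some polynomial $p$ of degree at most $d$.

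*Proof.* For large $s$, the polynomial $p=0$ satisfies $\mathbb P(|f-p|>s)\le\delta$. It suffices to show that, as long as $s\ge t/\sqrt\delta$, we can halve $s$ by changing $p$. Subtracting $p$ preserves the hypothesis, so assume $p=0$.

Put $g=f\,1_{\{|f|\le s\}}$. Then
$$\|g-\mathcal Kg\|^2\le t^2+C\delta s^2\le C\delta s^2.$$
Let $p'$ be the Hermite truncation of $g$ at degree $d$. Averaging over $\xi$ and using (5.1), we get $\|g-p'\|^2\le C\delta s^2$. With $b=\sum_i|c_i|$, the set $\Omega=\{|f-p'|>s/(4b)\}$ thus has measure at most $C\delta$.

Apply the second part of (H) to $1_\Omega$. For $x$ outside a set of measure $C\delta^2$, all arguments in $\mathcal Kf(x,\xi)$ avoid $\Omega$ with probability greater than $1/2$ over $\xi$. For $x$ outside a set of measure $\delta/2$, we have $|f(x)-\mathcal Kf(x,\xi)|\le t$ with probability at least $1/2$.

For every remaining $x$, some $\xi$ has both properties. Hence $|f(x)-p'(x)|\le t+s/4\le s/2$. The exceptional set has measure at most $C\delta^2+\delta/2\le\delta$. □

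**Lemma 5.2.** Let $\mu$ be uniform on a sphere centered at zero. Suppose that $e>0$ and that an adaptive algorithm $A$ of cardinality $n$ satisfies $\|S-A\|\le e$. Then the conclusion of Theorem 4.1 holds in $L^2(\mu)$ with $t=e$.

*Proof.* Scale the radius to $\sqrt m$. We choose a small $\delta\le\delta_0$ and then a large $C_0$, both depending only on $d$. If $m\le C_0n$, take $W=\mathbb R^m$ and $S_1=S$. Assume now that $m>C_0n$.

Let $x,\xi$ be the first two columns of $\sqrt m\,O$, with $O$ Haar distributed. Every argument in $\mathcal KA(x,\xi)$ has law $\mu$, and $\mathcal KS=S$. Therefore $\|A-\mathcal KA\|\le Ce$.

The difference $A-\mathcal KA$ is determined by $(2d+3)n$ adaptive functionals, each applied to both $x$ and $\xi$. By Lemma 2.1 and (TV), its law changes by at most $\delta/8$ in total variation when $x,\xi$ are replaced by independent Gaussians. By Chebyshev's inequality, Lemma 5.1 applies to $A$ with $t=Ce$. Apply Theorem 4.1 to the resulting polynomial. We obtain $W$ and $S_1$ of the required dimension and degrees such that
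$$\mathbb P_{\rm Gauss}(|A-S_1|>Ce)\le2\delta.\tag{5.2}$$

We return to the sphere. By Lemma 2.1, a Gaussian input is $O(\omega)(\omega,sv)$, and $A=\varphi(\omega)$. Here $\omega$, $s$, $v$ are independent, $\omega$ is standard Gaussian in $\mathbb R^n$, $s$ has the $\chi_{m-n}$ law, and $v$ is a uniform unit vector.

Each interval $\sqrt{m-n}+[2i,2i+1]$, $0\le i\le d$, contains $s$ with probability at least $c$. Indeed, these probabilities are positive and have positive limits as $m-n\to\infty$. By (5.2), for $(\omega,v)$ outside a set of probability $2\delta/c$, each interval contains a value $s$ with
$$\big|\varphi(\omega)-S_1\big(O(\omega)(\omega,sv)\big)\big|\le Ce.$$
Lagrange interpolation extends this bound, with a larger constant, to all $s$ with $|s-\sqrt{m-n}|\le1$.

An input with law $\mu$ has the same representation with $s=\sqrt{m-|\omega|^2}$. By (TV), the law of $(\omega,v)$ changes by at most $\delta$. Now $|\omega|^2$ has mean $n$ and variance at most $2n$. Hence $|s-\sqrt{m-n}|>1$ has probability at most $2n/(m-n)\le\delta$. Using $\|S-A\|\le e$ once more, we get
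$$\mu(|S-S_1|>Ce)\le2\delta/c+3\delta.$$
For small $\delta$, (H) shows that this event carries at most half of $\|S-S_1\|^2$. Thus $\|S-S_1\|\le Ce$. □

For mixtures of spheres we need a class of maps that is preserved from round to round. Let $\mathcal P(d,b)$ consist of the Borel maps $F\in L^2(\mu;H)$ for which the maps $F_R(\theta)=F(R\theta)$, $R>0$, all lie in one space of dimension at most $b$ of polynomials of degree at most $d$ on the unit sphere. Note that $S\in\mathcal P(d,d+1)$.

Define $\Pi_WF$ as follows. For every $u\in W$ and $s>0$, project $\theta\mapsto F(u+s\theta)$ orthogonally onto the polynomials of degree at most $d'$ on the unit sphere of $W^\perp$. On $W$ itself leave $F$ unchanged.

**Theorem 5.1.** Let $\mu$ be orthogonally invariant and let $F\in\mathcal P(d,b)$. Suppose that an adaptive algorithm $A$ of cardinality $n$ satisfies $\|F-A\|<e$. Then there is a subspace $W$ with
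$$\dim W\le Cbn^k,\qquad\|F-\Pi_WF\|\le Cbe.$$
For almost every $u\in W$, the map $y\mapsto\Pi_WF(u+y)$ belongs to $\mathcal P(d',b(d+1)^2)$ for the conditional measure on $W^\perp$.

*Proof.* We select $b$ radii by volume sampling (Deshpande et al. [06]). Let $\nu$ be the law of $|x|$ restricted to $(0,\infty)$. Choose a measurable $\eta(R)>0$ that bounds the error of $A$ on the sphere of radius $R$ and satisfies $\int\eta^2d\nu\le e^2$.

After decreasing $b$ if necessary, we have $F_R=\sum_{i=1}^bg_i(R)p_i$ almost everywhere, with the $g_i$ orthonormal in $L^2(\nu)$. The case $b=0$ is trivial. Put $\Delta=\det(g_i(R_j))$, so that $\int\Delta^2d\nu^b=b!$. Draw $R_1,\dots,R_b$ with density $\Delta^2/b!$.

Cramer's rule gives $F_R=\sum_jL_j(R)F_{R_j}$, where $\Delta L_j(R)$ is the determinant with $R$ in place of $R_j$. Consequently
$$\mathbb E\sum_j\eta(R_j)^2\|L_j\|_{L^2(\nu)}^2\le be^2.$$
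Fix radii for which the sum is at most $be^2$. Apply Lemma 5.2 on each of these spheres, and let $W$ be the sum of the resulting subspaces. After scaling, $\Pi_W$ acts in the same way on every sphere. It also fixes each polynomial supplied by Lemma 5.2. Hence
$$\|F-\Pi_WF\|\le C\sum_j\eta(R_j)\|L_j\|_{L^2(\nu)}\le Cbe.$$

For the last assertion, split a basis of the space containing the $F_R$ into homogeneous parts. Expand each part, evaluated at $u+s\theta$, in powers of $s$. For fixed $u$, this places all the maps $\theta\mapsto F(u+s\theta)$ in one space of dimension at most $b(d+1)^2$. Projection does not increase this dimension. □

## 6. Rounds and Complexity

We can now prove the main result.

**Theorem 6.1.** Let $d,\ell,n\ge1$ and $k=k(d,\ell)$. Let $S\in L^2(\mu;H)$ be a polynomial of degree at most $d$.

(a) If $\mu$ is an orthogonally invariant probability measure, then
$$r_\ell(C_d\,n^k)\le C_d\,r^{\rm ad}(n).$$

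(b) If $\mu$ is Gaussian and $\varepsilon>0$, then
$$r_\ell(C_{d,\varepsilon}\,n^k)\le(1+\varepsilon)\,r^{\rm ad}(n).$$

The constants depend only on their subscripts.

*Proof.* (a) We have $k\le d$. We may assume $\ell\le d$, since $k(d,d)=1$. Put $d_0=0$ and $d_i=k+\dots+k^i$. Then
$$\lfloor(d_i-1)/k\rfloor=d_{i-1}.$$
We prove the following claim by induction on $i\ge1$, for all dimensions and all orthogonally invariant measures.

*If $F\in\mathcal P(d_i,b)$ and an adaptive algorithm $A$ of cardinality $n$ satisfies $\|F-A\|<e$, then $F$ has an algorithm with $i$ rounds, cardinality $Cn^k$, and error at most $Ce$.*

Here $C$ depends on $i,k,b$. The case $i=\ell$, $F=S$ gives (a).

Take $W$ from Theorem 5.1 and put $F_1=\Pi_WF$. Both $\|F-F_1\|$ and $\|F_1-A\|$ are at most $Ce$. It therefore suffices to approximate $F_1$.

Let $i=1$. Then $F_1$ depends only on $P_Wx$ and $|x|$. If $\dim W+n\ge m$, evaluate all of $x$. Otherwise evaluate an orthonormal basis of $W$ and then run $A$, orthonormalizing its functionals. By Lemma 2.1, the joint law of the answers and $|x|$ is unchanged if the last $n$ functionals are replaced by fixed orthonormal vectors in $W^\perp$. The same output map, applied to this nonadaptive information, approximates $F_1$ with error $\|F_1-A\|$.

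Let $i>1$. In the first round evaluate $u=P_Wx$. The conditional measure on $W^\perp$ is orthogonally invariant. The map $F_1(u+\cdot)$ belongs to $\mathcal P(d_{i-1},b(d_i+1)^2)$. The algorithm $A(u+\cdot)$ approximates it with an error $e(u)$ satisfying $\mathbb E\,e(u)^2\le Ce^2$. By induction, for almost every $u$ there is an algorithm with $i-1$ batches of size $Cn^k$ and error at most $C(e(u)+e)$.

It remains to choose these algorithms measurably in $u$. For fixed batch sizes there is one countable family of algorithms that is dense, for every probability measure, among the square integrable algorithms of that format. To see this, first truncate the output map. Then use Lusin's theorem to replace the output map and the selection rules by continuous compactly supported maps, keeping the bound on the output. This changes the result only with small probability. Finally, approximate these maps uniformly from countable dense sets and use dominated convergence.

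For each $u$, take the first member of this family with conditional error less than $2C(e(u)+e)$. This choice is measurable. Integration over $u$ completes the induction.

(b) By an affine change of variables on its support, we may take $\mu$ standard Gaussian. Let $A$ have cardinality $n$ and error $e$. Let $S'$ be its Hermite truncation at degree $d$. Then $\|S-S'\|^2+\|A-S'\|^2=e^2$.

For independent standard Gaussians $\xi_1,\dots,\xi_M$, put
$$A'(x)=\frac1M\sum_{j=1}^M\mathcal K_hA(x,\xi_j).$$
Since $\mathcal K_hS'=S'$, (5.1) gives
$$\mathbb E_\xi\|A'-S'\|^2\le C\big(h^2+h^{-2d}/M\big)e^2.$$
Choose $h$ small, then $M$ large, and fix suitable $\xi_j$. We obtain an adaptive algorithm for $S'$ of cardinality $(2d+2)Mn$ and error at most $\varepsilon e/C_d$.

By (a), the minimal radius for $S'$ with $\ell$ rounds and cardinality $C_{d,\varepsilon}n^k$ is at most $\varepsilon e$. Adding $\|S-S'\|\le e$ and taking the infimum over $A$ proves (b). □

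Let $n_\ell(\eta)$ and $n^{\rm ad}(\eta)$ be the least cardinalities for which the corresponding minimal radii are at most $\eta$.

**Corollary 6.1.** For a polynomial problem of degree at most $d$ with a Gaussian measure,
$$n_\ell\big((1+\varepsilon)\eta\big)\le C_{d,\varepsilon}\,n^{\rm ad}(\eta)^{k(d,\ell)}.$$
In particular, the exponent is $1$ when $\ell\ge d$, and it is at most $2$ when $\ell\ge\log_2(d+2)-1$. □

## 7. Examples

We first show that the exponent cannot be lowered. If $k(d,\ell)=1$, the identity on $\mathbb R^n$ shows this. Otherwise put $\kappa=k(d,\ell)-1$. By (1.1), $1+\kappa+\dots+\kappa^\ell\le d$, so Example 1.1 has degree at most $d$. Its analysis follows the pattern of pointer chasing bounds (Nisan and Wigderson [93]).

**Theorem 7.1.** Fix $\kappa,\ell\ge1$. Let $S=u_\ell$ be given by (1.2), with standard Gaussian input. Then $r^{\rm ad}((\ell+1)n)=0$. If $K=o(n^{\kappa+1})$ as $n\to\infty$, then
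$$r_\ell(K)=(1-o(1))\|S\|.$$

*Proof.* The first assertion was shown in Example 1.1. Consider information with $\ell$ rounds and cardinality $K$. We refine it by splitting each functional into its parts on $u_0,Z_1,\dots,Z_\ell$.

Let $\mathcal F_0$ be trivial. For $j\ge1$, let $\mathcal F_j$ be generated by the first $j$ rounds together with $u_0,Z_1,\dots,Z_{j-1}$. Let $P_j$ project onto the span of the functionals applied to $Z_j$ in the first $j$ rounds. Then $P_j$ is $\mathcal F_{j-1}$-measurable and has rank at most $K$.

Put $w_j=(u_j/|u_j|)^{\otimes\kappa}$, $g_0=u_0$, and $g_j=Z_jw_{j-1}$. Each $g_j$ is standard Gaussian, and $u_j=|u_{j-1}|^\kappa g_j$ for $j\ge1$. By (2.1), given $\mathcal F_j$, the vector $g_j$ is Gaussian with some mean $b_j$ and covariance $I-M_j$. Here $0\le M_j\le I$, $M_0=0$, and
$$\operatorname{tr}M_j=\sum_{a=1}^n|P_j(e_a\otimes w_{j-1})|^2\qquad(j\ge1).$$
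Put $\delta_j=\mathbb E\operatorname{tr}M_j/n$. Since $\mathbb E|g_j|^2=n$, we also have $\mathbb E|b_j|^2=n\delta_j$.

We show by induction that $\delta_j\to0$, uniformly over the information. With an auxiliary standard Gaussian $\zeta$, put $g_j'=g_j-b_j+M_j^{1/2}\zeta$. This vector is standard Gaussian and independent of $\mathcal F_j$, and $\mathbb E|g_j-g_j'|^2=2n\delta_j$.

Let $w_j'$ be $n^{-\kappa/2}(g_j')^{\otimes\kappa}$ with the entries having repeated indices set to zero. Then $\mathbb E\,w_j'w_j'^T\le\kappa!\,n^{-\kappa}I$. The deleted entries have expected squared norm $O(1/n)$, and $|g_j'|/\sqrt n\to1$ in every $L^q$ with $q<\infty$. Hence $\delta_j\to0$ implies $\mathbb E|w_j-w_j'|^2\to0$. Since $w_j'$ is independent of $P_{j+1}$,
$$\delta_{j+1}\le2\kappa!\,Kn^{-\kappa-1}+2\,\mathbb E|w_j-w_j'|^2\to0.$$

Finally, $u_{\ell-1}$ is $\mathcal F_\ell$-measurable and $\|S\|^2=n\,\mathbb E|u_{\ell-1}|^{2\kappa}$. By Cauchy–Schwarz and (H), the squared error of any algorithm is at least
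$$\mathbb E\big[|u_{\ell-1}|^{2\kappa}(n-\operatorname{tr}M_\ell)\big]\ge\big(1-C\sqrt{\delta_\ell}\big)\|S\|^2.\qquad\square$$

Our last example shows that Theorem 6.1(b) fails for $\varepsilon=0$ when $d=2$ and $\ell\ge2$.

**Theorem 7.2.** Fix $\ell$ and $L$. For all large $n$ there is a quadratic problem with standard Gaussian input such that $r_\ell(Ln)>r^{\rm ad}(2n)$.

*Proof.* Index the coordinates of $x$ by the sign strings $\beta$ of length less than $n$. For $\sigma\in\{\pm1\}^n$, put
$$v_\sigma=\sum_{j=1}^n\sigma_j\,e_{(\sigma_1,\dots,\sigma_{j-1})}.$$
Let $z_\sigma\in\mathbb R^n$ be further inputs, and define $S(x,z)=(\langle x,v_\sigma\rangle z_\sigma)_\sigma$. We compare the values of $\|\mathbb E[S\mid N]\|^2$.

Adaptively, let $\sigma_j$ be the sign of the coordinate of $x$ at $(\sigma_1,\dots,\sigma_{j-1})$, and then evaluate $z_\sigma$. These $2n$ functionals determine one component of $S$. They give $\|\mathbb E[S\mid N]\|^2\ge2n^3/\pi$.

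Now let $N$ have $\ell$ rounds and cardinality $Ln$, and split its functionals between $x$ and $z$. Let $\bar x,\bar z$ be the conditional means. By (2.1),
$$|\mathbb E[S\mid N]|\le|\bar z|\max_\sigma|\langle\bar x,v_\sigma\rangle|,\qquad\|\bar z\|_{L^4}=O(\sqrt n).$$
The vector $\bar x$ is a sum of $\ell$ increments. Given the past, each has the law of $Pg$, where $g$ is standard Gaussian and $P$ is a projection of rank at most $Ln$.

Call $\beta$ heavy if $|Pe_\beta|>1/n$. At most $Ln^3$ strings are heavy. The others contribute at most $|Pg|$ to $|\langle Pg,v_\sigma\rangle|$. The restriction of $v_\sigma$ to heavy strings is determined by the longest heavy prefix of $\sigma$ and the sign following it. There are thus at most $2Ln^3+1$ such restrictions, each of norm at most $\sqrt n$.

The Gaussian maximal inequality now gives $\|\max_\sigma|\langle\bar x,v_\sigma\rangle|\|_{L^4}=O(\sqrt{n\log n})$. Hence $\|\mathbb E[S\mid N]\|^2=O(n^2\log n)$ uniformly in $N$. For large $n$ this is less than $2n^3/\pi$. □
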